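# On Directed Steiner Trees with Minor-Free Steiner Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the directed Steiner tree problem, a root must be connected as cheaply as possible to $k$ terminals of a weighted $n$-vertex digraph. We consider instances whose terminals have no outgoing edges. Zosin and Khuller showed that their LP for minimum density trees has integrality gap at most $D+1$ when the non-terminals form a tree of depth $D$. We ask what happens when this tree is replaced by a graph that is close to a tree.

Treewidth two already allows gaps of $2^{\Omega(D)}$ and $2^{\Omega(\sqrt{\log n})}$. Both bounds are tight up to the constant in the exponent: if the non-terminals induce a graph with no $K_h$ minor, the gap is at most $h^{O(D)}$ and at most $h^2\,2^{O(\sqrt{\log n})}$. The bounds in $n$ also hold for the standard flow LP. In particular, the worst-case gap of that LP for group Steiner trees in planar digraphs is $2^{\Theta(\sqrt{\log n})}$, where $n$ counts vertices and groups. This gap had been expected to be polylogarithmic.

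## 1 Introduction

An instance of the directed Steiner tree problem consists of a digraph $G=(V,E)$ on $n$ vertices, weights $w(e)\ge 0$, a root $r$, and a set $S$ of $k$ terminals reachable from $r$. We want a minimum weight out-tree from $r$ that contains $S$. The *density* of an out-tree is its weight divided by the number of terminals in it.

Throughout, terminals have no outgoing edges. The *Steiner graph* $H$ is the undirected graph underlying $G-S-r$. The *depth* $D$ is the largest number of edges on a simple directed path from $r$ to a terminal. Restricting $H$ leaves the edges into the terminals free, so this setting includes the directed group Steiner tree problem: give each group a terminal, with edges of weight zero from its members.

Zosin and Khuller [14] studied the *unit-flow LP*, a relaxation of the minimum density problem. They proved that its gap is at most $D+1$ if $G-S$ is a tree directed away from the root, and that it can be $\Omega(\sqrt k)$ in general, even for $D=4$. For the standard *flow LP*, which relaxes the problem of reaching all terminals, the gap on such trees is $O(\log n\log k)$ [7] and can be $\Omega(\log^2k)$ [9]. In general graphs it can be polynomial in $n$ [12].

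How much of the bound $D+1$ survives when the tree is replaced by a series-parallel graph, a planar graph, or a graph with an excluded minor? We show that all these classes have the same answer. For every proper minor-closed class of Steiner graphs that contains the graphs of treewidth two, the worst-case gap of the unit-flow LP is $2^{\Theta(D)}$ as a function of the depth. As a function of the size, the worst-case gap of either LP is $2^{\Theta(\sqrt{\log n})}$.

The closest earlier work is by Chekuri, Jain, Kulkarni, Zheng and Zhu [5], who build on the planar algorithm of Friggstad and Mousavi [6]. They prove that the flow LP has gap $O(\log^2k)$ when all of $G$, including the terminals, is planar. For group Steiner trees in planar digraphs they give a polylogarithmic approximation that is not measured against this LP. They ask whether the gap of the LP is polylogarithmic there too, and state that they believe it is. Our lower bound shows that it is not.

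We know of no earlier superpolylogarithmic lower bound, or subpolynomial upper bound, for that gap. The algorithms of [3] for bounded treewidth and of [2] for node weights in minor-free graphs are also compared with the integral optimum.

We now outline the proofs. For the upper bound in $n$ we buy a few paths of the fractional solution and treat their vertices as new roots. This makes a small set of terminals cheap, and most of the flow to the other terminals falls apart into small independent pieces. We recurse on both. Buying a separator, and recursing on either size or scale, come from [5, 6]. Here the separators are made of flow paths, and each step shrinks a parameter by a factor $2^{\Theta(\sqrt{\log n})}$.

For the lower bound we nest a planar gadget in which the LP serves rows and columns with the same capacity, while a tree has to choose between them. Our upper bounds prove that cheap trees exist; we do not give a polynomial time rounding algorithm.

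## 2 Linear Programs and Families of Paths

Let $\mathcal P_t$ be the set of simple directed paths from $r$ to $t$. Both LPs have the form

$$
\min \sum_e w(e)x_e \quad\text{subject to}\quad \sum_{P\in\mathcal P_t:\ e\in P} f(P)\le x_e\quad (e\in E,\ t\in S),\qquad f\ge0 .
$$

The unit-flow LP requires the total flow to be $1$. Its gap is $d^*/z^*$, where $z^*$ is its value and $d^*$ is the minimum density of a tree. The flow LP requires every terminal to receive flow $1$, and is equivalent to the usual cut relaxation. Logarithms are binary, and we assume that $G$ has no parallel edges and that $d^*>0$.

The following is the usual greedy argument.

**LEMMA 2.1.** *If the unit-flow LP has gap at most $\gamma$ for every nonempty subset of the terminals, then the flow LP has gap at most $\gamma(1+\ln k)$.*

*Proof.* Let $z$ be the value of the flow LP. When $j$ terminals remain, their flows divided by $j$ are feasible for the unit-flow LP. So some tree has density at most $\gamma z/j$ with respect to them. Buy it and repeat. The total weight is at most $\gamma z\sum_{j\le k}1/j$. ∎

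For the upper bounds, subdivide every edge into a terminal, leaving its weight on the first half. The new vertices next to $t$ form the *group* of $t$. Delete the terminals and let each path end in the group of its terminal. This adds only pendant or isolated vertices to $H$, so it creates no $K_h$ minor for $h\ge4$. Paths still have at most $D$ edges. We keep $n$ for the original number of vertices.

**DEFINITION 2.1.** *Let $R$ be a set of vertices containing $r$. An edge set $F$ **covers** $t$ from $R$ if some vertex of the group of $t$ lies in $R$ or is reachable from $R$ in $F$. For $T\subseteq S$ and $\lambda>0$, the pair $(R,T)$ is **$\lambda$-expensive** if every edge set that covers $j$ terminals of $T$ from $R$ has weight at least $\lambda j$.*

Thus $(\{r\},S)$ is $d^*$-expensive.

**DEFINITION 2.2.** *An **$(R,T)$-family** $\mathcal P$ is a finite multiset of simple directed paths, each labelled by a terminal of $T$. Each path starts in $R$, has no other vertex in $R$, and ends in the group of its label. Its **body** is the set of its vertices other than the first. Let $x_e(\mathcal P)$ be the largest number of paths through $e$ with a common label, and put $c(\mathcal P)=\sum_e w(e)x_e(\mathcal P)$.*

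If $(R,T)$ is expensive, then every body is nonempty and connected in $H$. We use three immediate facts.

- **(a)** Dropping or shortening paths does not increase $c$.
- **(b)** If no body of one family meets a body of another, they share no edge, and their costs add.
- **(c)** For $\rho>0$ and an edge set $E'$, at most $\rho^{-1}\sum_{e\in E'}w(e)x_e(\mathcal P)$ paths with a given label have weight at least $\rho$ inside $E'$.

**LEMMA 2.2.** *There is a nonempty $(\{r\},S)$-family $\mathcal P$ with $|\mathcal P|\le 2n^3$ and $c(\mathcal P)\le 2z^*|\mathcal P|$.*

*Proof.* By flow decomposition, some optimal solution of the unit-flow LP uses at most $k|E|\le n^3$ paths. Take $\lfloor 2n^3f(P)\rfloor$ copies of each path $P$. This gives between $n^3$ and $2n^3$ paths, of cost at most $2n^3z^*$. ∎

So an inequality $d^*|\mathcal P|\le\gamma\,c(\mathcal P)$ for this family bounds the gap by $2\gamma$. The next lemma describes the effect of buying new roots. It is a density argument of the kind used for recursive greedy algorithms [4].

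**LEMMA 2.3.** *Let $(R,T)$ be $\lambda$-expensive, and let all vertices of $Z$ be reachable from $R$ in an edge set of weight at most $\beta$. Then there is $K\subseteq T$ with $|K|\le 2\beta/\lambda$ such that $(R\cup Z,\,T\setminus K)$ is $\lambda/2$-expensive.*

*Proof.* Let $K$ be a largest subset of $T$ that can be covered from $R\cup Z$ with weight at most $\lambda|K|/2$. The empty set qualifies, so $K$ exists. It can be covered from $R$ with weight at most $\beta+\lambda|K|/2$. This is at least $\lambda|K|$, which gives the bound on $|K|$.

If some $K'\subseteq T\setminus K$ could be covered from $R\cup Z$ with weight less than $\lambda|K'|/2$, then $K\cup K'$ would be a larger choice. ∎

## 3 Low Density Trees in Minor-Free Graphs

Let $H$ have no $K_h$ minor, where $h\ge4$, and put $L=\lceil\log(4n^3)\rceil$. We split a family into small pieces in two steps. The first makes each path meet few others.

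To *cut* a path at $Z$ is to replace it by its suffix starting at its last vertex in $R\cup Z$.

**LEMMA 3.1.** *Take an $(R,T)$-family of $N$ paths with nonempty bodies, where $1\le N<2^L$, and an integer $s\ge1$. There is a union $Z$ of at most $s$ bodies such that, after all paths are cut at $Z$, each body meets at most $NL/s$ bodies.*

*Proof.* For each body consider its shortest suffix that meets more than $NL/s$ of the bodies, if there is one. Choose $s$ bodies independently and uniformly, and let $Z$ be their union. A given such suffix misses $Z$ with probability at most $(1-L/s)^s\le e^{-L}<1/N$. Hence some $Z$ meets all these suffixes.

A body that remains after cutting is a suffix disjoint from $Z$. It therefore meets at most $NL/s$ of the old bodies, and so at most that many new ones. ∎

The second step separates sets that have few intersections. Its proof adapts the procedures of Alon, Seymour and Thomas [1] and Plotkin, Rao and Smith [13] to intersection graphs. Separators in such graphs were studied by Lee [11].

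**LEMMA 3.2.** *Take a multiset of $N<2^L$ nonempty connected vertex sets of $H$, each meeting at most $\Delta$ members, itself included. One can delete at most half of the members so that every component of the intersection graph of the rest has at most $36h^2L^3\Delta$ members.*

*Proof.* Put $\delta=1/(4L)$ and $q=4L^2$, so that $(1+\delta)^q\ge2^L>N$. We first show how to halve a subfamily of $N_1$ members.

We maintain a set $X$ of members, and disjoint, connected, pairwise adjacent vertex sets $A_1,\dots,A_j$ of $H$, with union $A$. Since $H$ has no $K_h$ minor, $j<h$. A member counts as deleted if it is in $X$ or meets $A$. Initially $X$ is empty and $j=0$.

> **Procedure HALVE**
>
> While the intersection graph of the undeleted members has a component $C$ with more than $N_1/2$ members, let $U$ be the union of the members of $C$ and do the following.
>
> 1. A *link* to $A_i$ is a path of $H$ from $U$ to $A_i$ that lies inside one member and has only its last vertex in $A$. Discard all sets $A_i$ that have no link.
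> 2. If $C$ has diameter at most $2q$, fix $Q\in C$ and a link to each remaining $A_i$. For each link, take a shortest chain in $C$ from $Q$ to a member containing its first vertex. Form a new set $A_{j+1}$ from $Q$, the members of the chains, and the links without their last vertices.
> 3. Otherwise, choose a member of $C$ whose ball of radius $q$ in $C$ has at most $|C|/2$ members. Write $B_i$ for its ball of radius $i$. Find $i<q$ with $|B_{i+1}|\le(1+\delta)|B_i|$, and add $B_{i+1}\setminus B_i$ to $X$.

Step 1 leaves $C$ a component. Indeed, a member outside $C\cup X$ that meets $U$ must meet $A$. A shortest path inside it from $U$ to $A$ is a link, so this member meets a set that is kept.

In Step 2 the new set is connected, disjoint from $A$, and adjacent to every $A_i$. It is contained in the union of at most $h(2q+1)$ members.

In Step 3 there are two disjoint balls of radius $q$, so the required centre exists. The index $i$ exists because $(1+\delta)^q>N$.

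After Step 2 or 3, the next large component, if there is one, is a proper subset of $C$. So the procedure stops. A ball $B_i$ cut off in Step 3 never returns to the large component. These balls are therefore disjoint, and $|X|\le\delta N_1$. At the end, the number of deleted members is at most

$$
\delta N_1+h^2(2q+1)\Delta\ \le\ \delta N_1+9h^2L^2\Delta .
$$

This is at most $2\delta N_1$ when $N_1\ge36h^2L^3\Delta$.

Now apply HALVE repeatedly to every component with more than $36h^2L^3\Delta$ members. Each member takes part in at most $L$ applications. Hence at most $2\delta LN=N/2$ members are deleted in all. ∎

**THEOREM 3.1.** *If the Steiner graph has no $K_h$ minor, then both the unit-flow LP and the flow LP have integrality gap at most $h^2\,2^{O(\sqrt{\log n})}$.*

*Proof.* Put

$$
g=\lceil\sqrt L\,\rceil,\qquad m=2^g,\qquad s=36h^2L^4m,\qquad \Lambda=2sm .
$$

Let $a,b\ge0$ be integers. Suppose that $(R,T)$ is $\lambda$-expensive with $|T|<m^b$, and that $\mathcal P$ is an $(R,T)$-family with $|\mathcal P|<\min(m^a,2^L)$. We prove by induction on $a+b$ that

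$$
\lambda|\mathcal P|\le\Lambda\,6^{a+b}\,c(\mathcal P). \tag{1}
$$

If $a=0$ or $b=0$, the family is empty. For a nonempty family, put $\rho=\lambda|T|/\Lambda$ and call a path *long* if its weight exceeds $\rho$. We count three kinds of paths.

*Long paths.* By (c), there are at most $|T|\,c(\mathcal P)/\rho$ of them. They contribute at most $\Lambda\,c(\mathcal P)$ to $\lambda|\mathcal P|$.

Suppose that there are $N\ge1$ short paths. Apply Lemma 3.1 to them. The resulting set $Z$ is reachable from $R$ with weight at most $s\rho$. Lemma 2.3 gives a set $K$ with

$$
|K|\le 2s\rho/\lambda=|T|/m<m^{b-1}.
$$

*Short paths with a label in $K$.* These form an $(R,K)$-family, and $(R,K)$ is $\lambda$-expensive. By induction and (a), they contribute at most $\Lambda6^{a+b-1}c(\mathcal P)$.

*The other short paths.* Cut them at $Z$. They become a family for the $\lambda/2$-expensive pair $(R\cup Z,\,T\setminus K)$, and each body meets at most $NL/s$ bodies. By Lemma 3.2, at least half of these paths can be divided into families $\mathcal Q_1,\mathcal Q_2,\dots$ such that bodies in different families are disjoint and

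$$
|\mathcal Q_i|\le36h^2L^3\cdot NL/s=N/m<m^{a-1}.
$$

Induction gives $(\lambda/2)|\mathcal Q_i|\le\Lambda6^{a+b-1}c(\mathcal Q_i)$. By (a) and (b), $\sum_i c(\mathcal Q_i)\le c(\mathcal P)$. So paths of this kind contribute at most $4\Lambda6^{a+b-1}c(\mathcal P)$.

The three contributions add up to at most $\Lambda(1+5\cdot6^{a+b-1})c(\mathcal P)$, which proves (1).

Since $m^g\ge2^L>2n^3$, we may apply (1) with $a=b=g$ and $\lambda=d^*$ to the family of Lemma 2.2. The gap of the unit-flow LP is therefore at most

$$
2\Lambda\,36^g=144\,h^2L^4\,144^{g}=h^2\,2^{O(\sqrt{\log n})}.
$$

Lemma 2.1 gives the statement for the flow LP. ∎

**Remark:** The root does not belong to $H$ and may have edges to all vertices. The theorem therefore also covers instances with any number of roots.

## 4 Low Density Trees in Graphs of Small Depth

Given a linear order $\prec$ on $V(H)$, let $\mathrm{Reach}_j(v)$ be the set of vertices $u\preceq v$ that are joined to $v$ by a path of at most $j$ edges whose inner vertices all follow $v$ in the order. We use the following result of van den Heuvel, Ossona de Mendez, Quiroz, Rabinovich and Siebertz [10]. Their order is read off a decomposition of the graph that does not depend on $j$.

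**LEMMA 4.1 ([10]).** *If $H$ has no $K_h$ minor, $h\ge4$, there is an order in which $|\mathrm{Reach}_j(v)|\le\binom{h-1}{2}(2j+1)$ for all $v$ and all $j\ge1$.*

In particular, $|\mathrm{Reach}_j(v)|\le(2h^2)^j$.

**THEOREM 4.1.** *If the Steiner graph has no $K_h$ minor and the depth is $D$, then the unit-flow LP has integrality gap at most $h^{O(D)}$, and the flow LP has gap at most $h^{O(D)}(1+\ln k)$.*

*Proof.* Take the order of Lemma 4.1 and the family $\mathcal P$ of Lemma 2.2. Define the *stops* of a path as follows. Put $u_0=r$, and let $u_i$ be the $\prec$-least vertex that comes after $u_{i-1}$ on the path. The last stop is the end of the path.

Let $\sigma=(u_1,\dots,u_i)$ be an initial part of the sequence of stops of some path. Over all paths whose stops begin with $\sigma$, consider the segments from $u_{i-1}$ to $u_i$. Let $E_\sigma$ be the union of their edge sets, and let $\beta_\sigma$ be their least weight.

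Start from $(\{r\},S)$ and apply Lemma 2.3 once for each stop, with $Z=\{u_i\}$. The application for $\sigma$ removes a set $K_\sigma$ of terminals with $|K_\sigma|\le2^i\beta_\sigma/d^*$, and leaves a $2^{-i}d^*$-expensive pair.

The last stop of a path lies in the group of its label. So this label must have been removed: it belongs to $K_\sigma$ for some initial part $\sigma$ of the path's stops. Assign the path to such a $\sigma$.

If $K_\sigma$ is nonempty, then $\beta_\sigma>0$. By (c), the number of paths assigned to $\sigma$ is at most

$$
\frac{|K_\sigma|}{\beta_\sigma}\sum_{e\in E_\sigma}w(e)x_e(\mathcal P)\ \le\ \frac{2^D}{d^*}\sum_{e\in E_\sigma}w(e)x_e(\mathcal P). \tag{2}
$$

It remains to count the sets $E_\sigma$ that contain a given edge $e$. Suppose that $e$ lies on the segment from $u_{i-1}$ to $u_i$ of some path. Walk forward from the head $y$ of $e$ to $u_i$, listing $y$ and every new $\prec$-minimum. This list ends with $u_i$. Append $u_{i-1},\dots,u_1$.

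We obtain a sequence $y=y_0,y_1,\dots,y_p$ with $y_l\in\mathrm{Reach}_{j_l}(y_{l-1})$, for positive integers $j_l$ whose sum is at most $2D$. There are $2^{2D}$ such lists of integers, and each allows at most $(2h^2)^{2D}$ sequences. The sequence and the number $i\le D$ determine $\sigma$. Hence $e$ lies in at most $D(4h^2)^{2D}$ of the sets $E_\sigma$.

Summing (2) over $\sigma$ gives $d^*|\mathcal P|\le2^DD(4h^2)^{2D}c(\mathcal P)$. Lemmas 2.2 and 2.1 complete the proof. ∎

## 5 Integrality Gap

We now construct instances that match both upper bounds. Fix $\ell\ge1$, and put

$$
M=2^{\ell+1},\qquad N=M^2,\qquad W_i=(2N)^{\ell-i}\quad(1\le i\le \ell).
$$

Take a board with $N$ rows and $N$ columns, and divide the columns into $M$ *bands* of $M$ columns each. A *line* is a row or a column, so there are $2N$ lines.

The graph has the following vertices.

1. A vertex $s_\alpha$ for each sequence $\alpha$ of at most $\ell$ cells of the board. The empty sequence gives the root. Sequences of length $\ell$ give the *leaves*.
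2. A *hub* $a_{\alpha,B}$ for each $\alpha$ of length less than $\ell$ and each band $B$.
3. A vertex $v_{\alpha,B,j}$ for each such $\alpha$ and $B$ and each row $j$.
4. A terminal for each sequence $t=(t_1,\dots,t_\ell)$ of lines. Thus $k=(2N)^\ell$.

For $\alpha$ of length $i-1$, the edges of *level* $i$ are:

1. a *hub edge* from $s_\alpha$ to $a_{\alpha,B}$, of weight $MW_i$;
2. an edge from $a_{\alpha,B}$ to $v_{\alpha,B,j}$, of weight $0$;
3. a *direct edge* from $s_\alpha$ to $v_{\alpha,B,j}$, of weight $W_i$;
4. for each column $c\in B$, an edge from $v_{\alpha,B,j}$ to $s_{\alpha(j,c)}$, where $\alpha(j,c)$ is $\alpha$ followed by the cell $(j,c)$. Its weight is $1$ if $i=\ell$, and $0$ otherwise.

Finally, a leaf $s_\alpha$ has an edge of weight $0$ to the terminal $t$ if, for every $i$, the $i$-th cell of $\alpha$ lies on the line $t_i$.

The graph is acyclic and has depth $3\ell+1$. Every block of the undirected graph underlying $G-S$ is a single edge or a copy of $K_{1,1,N}$. So $G-S$ has treewidth two, and in particular it is planar. Also,

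$$
n\le5N^{2\ell}\le2^{(2\ell+2)^2}.
$$

**LEMMA 5.1.** *The flow LP has value at most $2N^\ell$, and the unit-flow LP has value at most $2^{1-\ell}$.*

*Proof.* A terminal $t$ has $N^\ell$ adjacent leaves. Send $N^{-\ell}$ units to $t$ through each of them. At level $i$, use the hub if $t_i$ is a row, and the direct edge if $t_i$ is a column.

The flow of $t$ through a vertex $s_\alpha$ with $\alpha$ of length $i$ is $0$ or $N^{-i}$. A column meets a given row in one cell, and a row meets a given band in $M$ cells. So at level $i$, capacity $N^{-i}$ suffices on each direct edge, and capacity $MN^{-i}$ on each hub edge.

There are $N^{2(i-1)}$ sequences of length $i-1$, each with $M$ hub edges and $MN$ direct edges. These edges therefore cost

$$
N^{2(i-1)}\left(M\cdot MW_i\cdot MN^{-i}+MN\cdot W_i\cdot N^{-i}\right)=\frac2M\,2^{\ell-i}N^\ell .
$$

The sum over all levels is less than $N^\ell$. The edges into the $N^{2\ell}$ leaves need capacity $N^{-\ell}$ each, and cost $N^\ell$ in total.

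This proves the first bound. Dividing the solution by $k$ proves the second. ∎

As in the example of [14], an expensive edge pays for the terminals that it makes easy to reach. To combine the levels we charge a terminal at the first level where something goes wrong. Hajiaghayi and Yun [8] use a count of this kind in their hardness proofs.

**LEMMA 5.2.** *Every out-tree from $r$ that contains $j$ terminals has weight at least $j$.*

*Proof.* Consider the tree path to a terminal $t$. At level $i$ it goes from some $s_\alpha$ through some $v_{\alpha,B,j'}$ to $s_{\alpha(j',c)}$, and $t_i$ is either row $j'$ or column $c$. Say that $t$ *conforms* at level $i$ if the path uses the hub and $t_i$ is the row, or if it uses the direct edge and $t_i$ is the column.

The tree has only one path to each vertex. So if the path to $t$ passes through $s_\alpha$, where $\alpha$ has length $i$, and $t$ conforms at levels $1,\dots,i$, then $s_\alpha$ determines $t_1,\dots,t_i$.

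If $t$ conforms at every level, charge it to the edge entering its leaf. This edge has weight $1$ and is charged at most once.

Otherwise, let $i$ be the first level at which $t$ does not conform. Charge $t$ to the hub edge or direct edge that its path uses at that level. The tail of this edge determines $t_1,\dots,t_{i-1}$, and there are $W_i$ choices for $t_{i+1},\dots,t_\ell$.

- For a hub edge, $t_i$ is one of the $M$ columns of the band. The edge is charged at most $MW_i$ times.
- For a direct edge, $t_i$ is the row of its head. The edge is charged at most $W_i$ times.

Thus no edge is charged more than its weight. ∎

By Lemma 5.2, the minimum density is at least $1$, and reaching all terminals costs at least $(2N)^\ell$. Comparing with Lemma 5.1 gives the following.

**THEOREM 5.1.** *For every $\ell\ge1$ there is an acyclic instance of depth $3\ell+1$, with at most $2^{(2\ell+2)^2}$ vertices and with $G-S$ of treewidth two, on which both LPs have integrality gap at least $2^{\ell-1}$.*

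Together with Theorems 3.1 and 4.1, this answers our question.

**THEOREM 5.2.** *Fix a proper minor-closed class that contains all graphs of treewidth two. Consider the instances whose terminals have no outgoing edges and whose Steiner graph is in this class.*

1. *Among those with at most $n$ vertices, the largest integrality gap of either LP is $2^{\Theta(\sqrt{\log n})}$.*
2. *Among those of depth at most $D$, the supremum of the integrality gap of the unit-flow LP is $2^{\Theta(D)}$.*

*In particular, the cut relaxation for group Steiner trees in planar digraphs has worst-case gap $2^{\Theta(\sqrt{\log n})}$, where $n$ counts vertices and groups.*

*Proof.* The class excludes some $K_h$, so Theorems 3.1 and 4.1 give the upper bounds. For the lower bounds, take the largest $\ell$ allowed by $n$ or $D$ in Theorem 5.1.

For the last statement, Theorem 3.1 applies with $h=5$. In the construction, $G-S$ is planar and the edges into terminals have weight zero, so it is a planar group Steiner instance. ∎

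**Remark:** The lower bound also holds for node-weighted group Steiner trees in undirected graphs of treewidth two, for the flow LP with vertex capacities. Subdivide the direct edges, move each positive weight to the corresponding hub, subdividing vertex or leaf, and forget the directions.

The flows of Lemma 5.1 keep their cost. The vertices $s_\alpha$ and $v_{\alpha,B,j}$ still separate their descendants from the root. So a tree path to a leaf enters each $v_{\alpha,B,j}$ on its way either from the hub or from the subdividing vertex, and the charging of Lemma 5.2 applies to those vertices.

**Comment:** We have not determined the constants in the exponents. Our construction contains $K_{2,3}$ and has unbounded pathwidth, so it also leaves open the exact gap for outerplanar Steiner graphs and for Steiner graphs of bounded pathwidth.
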